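# Fast Rates for Sequential Probability Assignment with an Optimization Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential prediction under the logarithmic loss against $N$ experts that are accessible only through an optimization oracle. We give an algorithm with expected regret $O(\log N\log T)$ against adversarial outcomes. The bound is independent of the alphabet size and allows the experts to assign zero probabilities. Without contexts it needs no stochastic assumption, and contexts are allowed if they are i.i.d. and can be sampled. Our forecasts leave the convex hull of the experts, and this is necessary: any oracle-efficient learner that predicts with mixtures can be forced to suffer regret $\Omega(\sqrt{T\log N})$. The algorithm extends to every mixable game with two outcomes, including prediction with abstention. With three outcomes, mixability no longer suffices. Under a nondegeneracy condition, we characterize the finite games in which additional actions give oracle-efficient fast rates.

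## 1 Introduction

Consider a learner who predicts $T$ outcomes with the advice of $N$ experts. For the binary loss, the best possible regret is of order $\sqrt{T\log N}$. Neu and Zhivotovskiy (2020) showed that one additional action, abstaining at a cost $c<\frac12$, lowers it to $O(\log N/(1-2c))$. They asked which properties make an additional action so powerful.

Their result rests on *mixability* (Vovk, 1998), which lets a game inherit the guarantee of the Bayesian mixture under the logarithmic loss. Using it requires a weighted sum over all experts. This is out of reach for the exponentially large classes that make a bound of order $\log N$ attractive. For such classes one usually assumes only that a good expert can be fitted to a given data set. We ask whether this ability is enough for fast rates, starting with the logarithmic loss itself.

Let $\mathcal Y=\{0,\dots,K-1\}$, and let $\mathcal F$ be a set of $N$ experts. Each expert $f$ assigns to a context $x$ a distribution $f(\cdot|x)$ on $\mathcal Y$.

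> **The protocol of probability assignment with an oracle**
>
> In rounds $t=1,\dots,T$:
> 1. A context $x_t\sim\mu$ is drawn independently of the past and shown to both players.
> 2. The learner, who may sample from $\mu$ and call the oracle, chooses a distribution $q_t$ on $\mathcal Y$.
> 3. The environment chooses $y_t\in\mathcal Y$, knowing everything except the learner's random bits of this round.
> 4. The learner observes $y_t$ and pays $\ell(q_t,y_t)=-\log q_t(y_t)$.

The *oracle* receives a list of triples $(x_i,y_i,c_i)$ with $c_i\in[0,\infty]$ and returns a minimizer over $\mathcal F$ of
$$\sum_i \ell\big(f(\cdot|x_i),y_i\big)\wedge c_i .$$
It thus performs maximum likelihood estimation with a cap on the loss of each example. The learner can evaluate the returned experts. A learner is *oracle-efficient* if its number of calls is polynomial in $T$, $K$ and $\log N$. The regret is
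$$R_T=\mathbb E\Big[\sum_{t=1}^T\ell(q_t,y_t)-\min_{f\in\mathcal F}\sum_{t=1}^T\ell\big(f(\cdot|x_t),y_t\big)\Big],$$
and we assume that some expert has finite total loss. When $\mu$ is a point mass, this is universal coding of individual sequences against $N$ memoryless models.

Oracles are known to be weak against adversaries. For general losses, nontrivial regret requires about $\sqrt N$ time (Hazan and Koren, 2016). Wu (2026) showed that $\Omega(\sqrt{T\log N})$ mistakes can be unavoidable even when all contexts are known in advance and one expert is perfect.

Random contexts help for bounded or Lipschitz losses. Regret of order $\sqrt T$, up to logarithms, is attainable with a sampler (Rakhlin et al., 2012; Block et al., 2022; Haghtalab et al., 2022). For classification it is also attainable without one (Buzaglo and Hazan, 2026; Voitovych et al., 2026).

The work closest to ours is that of Bhatt et al. (2023). For the logarithmic loss with binary outcomes and smoothed contexts, which include i.i.d. ones, they obtain regret of order $T^{4/5}$ from a maximum likelihood oracle. Our oracle is stronger than theirs because it accepts a separate cap for each example. Without contexts, one can also ignore the class and obtain regret $O(K\log T)$ (Krichevsky and Trofimov, 1981), which is vacuous for large alphabets.

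**Our contributions.**

- Section 2 proves $R_T\le162\,(1+\log T)\log N$ with $2K+2$ oracle calls per round. Regret $\log N$ can be unavoidable even with unlimited computation, for instance when the experts are $N$ distinct point masses. The bound is therefore optimal up to a factor $O(\log T)$.
- Section 3 obtains regret $O(\log N\log T/\eta)$ for every $\eta$-mixable game with two outcomes.
- Section 4 shows that forecasts outside the convex hull of the experts are computationally necessary. It also classifies nondegenerate finite games, and exhibits a mixable game in which every oracle-efficient learner has polynomial regret. These lower bounds are reductions from Wu's theorem.
- Section 5 treats continuous outcomes and infinite classes, and removes the sampler for oblivious environments.

Several ingredients come from earlier work. The forecast is a perturbed version of sequential normalized maximum likelihood (Roos and Rissanen, 2008). Perturbing by artificial examples follows Rakhlin et al. (2012), and using a Poisson number of them follows Haghtalab et al. (2022) and Bhatt et al. (2023). Poisson points under the graph of a density are familiar from channel simulation (Li and El Gamal, 2018). Gaining a variance term by averaging predictors is the mechanism of Audibert (2007), Bousquet and Zhivotovskiy (2021), and van der Hoeven et al. (2022).

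The new ingredient is a *random cap*. It gives every expert the same expected perturbation, and it makes the effect of one additional artificial example equal to the normalizing constant that the learner must pay for.

**Notation.** We write $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. For a measure $\nu$, we write $\nu(g)=\int g\,d\nu$. Logarithms are natural.

## 2 Algorithm and main result

We treat the logarithmic loss together with the losses needed in Section 3. Let
$$\ell(q,y)=-s_y(q(y)),\qquad s_y(v)=-\int_v^1\kappa_y(r)\,\frac{dr}{r},$$
in one of two cases:

- **(L)** $K$ is arbitrary and $\kappa_y\equiv1$. This is the logarithmic loss.
- **(B)** $K=2$ and $\kappa_1(r)=\kappa_0(1-r)\in[0,1]$ is measurable.

The *score* of an expert is $\sigma_f(x,y)=s_y(f(y|x))$. Its total score is $L_t(f)=\sum_{j\le t}\sigma_f(x_j,y_j)$.

Let $\nu$ be the product of $\mu$, the counting measure on $\mathcal Y$, and the Lebesgue measure on $(0,1)$. For $z=(x,y,\tau)$, put
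$$\psi_f(z)=\big(\sigma_f(x,y)-s_y(\tau)\big)_+ .$$
A Poisson process $\Pi$ of intensity $t\nu$ consists of a $\mathrm{Poisson}(Kt)$ number of independent triples, with $x\sim\mu$ and $y,\tau$ uniform. Given $\Pi$ and a score function $L$, define
$$S_\Pi(f)=L(f)+\sum_{z\in\Pi}\psi_f(z),\qquad a_\Pi(x,y)=\max_f\big[S_\Pi(f)+\sigma_f(x,y)\big]-\max_fS_\Pi(f). \tag{1}$$
Each maximum takes one oracle call, with the cap $-s_y(\tau)$ on each artificial example and no cap on the others.

Suppose that $s_y(0)\le a_y\le0$ for all $y$, and that not all $a_y$ equal $-\infty$. An *equalizer* for the vector $a$ is a distribution $q$ such that $a_y-s_y(q(y))$ has a common finite value over all $y$ with $a_y>-\infty$, and $q(y)=0$ for the other $y$.

In case (L), the equalizer is $q\propto e^a$. In case (B), it is a point mass if one coordinate is $-\infty$. Otherwise it is found by solving $s_1(p)-s_0(1-p)=a_1-a_0$ for $p=q(1)$. A solution exists because the left side increases continuously from $s_1(0)$ to $-s_0(0)$.

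> **Algorithm 1: Prediction with randomly capped examples.**
>
> For $t=1,2,\dots$:
> 1. Observe $x_t$ and draw two fresh independent Poisson processes $\Pi,\Pi'$ of intensity $t\nu$.
> 2. With $L=L_{t-1}$, compute $a_y=\frac12\big(a_\Pi(x_t,y)+a_{\Pi'}(x_t,y)\big)$ for every $y$.
> 3. Predict with an equalizer $q_t$ for $a$, and observe $y_t$.

The value $a_\Pi(x_t,y)$ is finite exactly when $L_{t-1}(f)+\sigma_f(x_t,y)$ is finite for some $f$. Hence step 3 is well defined and $a_{y_t}$ is finite. The algorithm needs to know neither $N$ nor $T$.

**Theorem 1.** *In cases (L) and (B), Algorithm 1 makes $2K+2$ oracle calls per round and satisfies*
$$R_T\le162\,(1+\log T)\log N .$$

For $a\in[-\infty,0]$, let $F_y(a)=\int_0^1(a-s_y(\tau))_+\,d\tau$. In case (L), this is $e^a$. Fubini's theorem gives $F_y(s_y(v))=\int_0^v\kappa_y$. Setting $m=\int_0^1\kappa_1$, we obtain in both cases
$$\sum_yF_y\big(s_y(q(y))\big)=m\ \text{ for every distribution }q,\qquad \nu(\psi_f)=m\ \text{ for every expert }f. \tag{2}$$

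**Lemma 2.** *If $q$ is an equalizer for $a$ and $a_y>-\infty$, then $\ell(q,y)+a_y\le\sum_kF_k(a_k)-m$.*

*Proof.* The left side is the common value $\zeta$ in the definition of an equalizer. For each $k$,
$$F_k(a_k)\ge\int_0^{q(k)}\big(a_k-s_k(\tau)\big)\,d\tau=F_k\big(s_k(q(k))\big)+q(k)\zeta .$$
Sum over $k$ and use (2). ∎

The next lemma collects the consequences of $\kappa_y\le1$. Its proof is in Appendix A.

**Lemma 3.** *Let $a,a'\in[-\infty,0]$, $\lambda\in[0,\frac12]$, and $\Delta(\tau)=(a-s_y(\tau))_+-(a'-s_y(\tau))_+$. With integrals over $\tau\in(0,1)$,*

1. $\int\Delta^2\le2\int|\Delta|$;
2. $\int(e^{\lambda\Delta}-1-\lambda\Delta)\le\lambda^2\int\Delta^2$;
3. $F_y\big(\frac{a+a'}2\big)\le\frac{F_y(a)+F_y(a')}2-\frac1{16}\int\Delta^2$.

Fix $t$ and a function $L:\mathcal F\to[-\infty,0]$ that is not identically $-\infty$. Let $\hat f_\Pi$ be the first maximizer of $S_\Pi$ in a fixed ordering of $\mathcal F$. Define $\varphi_\Pi(x,y,\tau)=(a_\Pi(x,y)-s_y(\tau))_+$. Exchanging two maxima gives the identity on which the analysis rests:
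$$\varphi_\Pi(z)=\max_f\big[S_\Pi(f)+\psi_f(z)\big]-\max_fS_\Pi(f). \tag{3}$$
Writing $\Pi+z$ for the process with $z$ added, we deduce
$$\psi_{\hat f_\Pi}(z)\le\varphi_\Pi(z)\le\psi_{\hat f_{\Pi+z}}(z). \tag{4}$$

With norms taken in $L^2(\nu)$, define
$$D=\mathbb E\,\nu(\varphi_\Pi)-m,\qquad G=\mathbb E\|\varphi_\Pi-\varphi_{\Pi'}\|^2,\qquad w=\frac1t\,\mathbb E\sum_{z\in\Pi}\psi_{\hat f_\Pi}(z)-m .$$
Here $D$ is the cost of normalizing the forecast, $G$ measures the gain from averaging, and $w$ measures how much the leader overfits the perturbation.

**Lemma 4.** *We have $0\le D\le w$. Moreover, for $0<\lambda<\frac18$,*
$$(1-8\lambda)\,w\le2\lambda G+\frac{\log N}{\lambda t}.$$

*Proof.* We use the Mecke formula and the exponential formula for a finite Poisson process (Last and Penrose, 2017, Chapters 3–4). For $h\ge0$ and real-valued $g$, they state that
$$\mathbb E\sum_{z\in\Pi}h(z,\Pi)=t\int\mathbb E\,h(z,\Pi+z)\,d\nu(z),\qquad \mathbb E\,e^{\sum_{z\in\Pi}g(z)}=e^{t\nu(e^g-1)} .$$
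Integrating (4) and using (2) and the Mecke formula gives $0\le D\le w$.

For fixed $f,f'$, we have $\nu(\psi_f-\psi_{f'})=0$ by (2). The exponential formula and part 2 of Lemma 3 therefore give
$$\mathbb E\exp\Big(\lambda\sum_{z\in\Pi}(\psi_f-\psi_{f'})(z)-t\lambda^2\|\psi_f-\psi_{f'}\|^2\Big)\le1 .$$
Write $\psi=\psi_{\hat f_\Pi}$ and $\psi'=\psi_{\hat f_{\Pi'}}$. Condition on $\Pi'$, take $f'=\hat f_{\Pi'}$, and sum over $f$. This shows that the same expectation with $f=\hat f_\Pi$ is at most $N$. Since $\mathbb E\sum_{z\in\Pi}\psi'(z)=tm$, Jensen's inequality yields
$$w\le\lambda\,\mathbb E\|\psi-\psi'\|^2+\frac{\log N}{\lambda t}. \tag{5}$$

The functions $\varphi_\Pi-\psi$ and $\varphi_{\Pi'}-\psi'$ are nonnegative by (4). By part 1 of Lemma 3, each has expected squared norm at most $2D$. Their difference therefore has expected squared norm at most $4D$, and
$$\mathbb E\|\psi-\psi'\|^2\le2G+8D\le2G+8w. \tag{6}$$
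Substituting (6) into (5) proves the lemma. ∎

*Proof of Theorem 1.* Let $\Phi_t(L)=\mathbb E\max_fS_\Pi(f)-tm$, where $\Pi$ has intensity $t\nu$. Then $\Phi_0(0)=0$, and $\Phi_t(L)\ge\max_fL(f)$ by (2).

Condition on the history before round $t$, and take $L=L_{t-1}$. The pair $(x_t,y_t)$ is independent of $(\Pi,\Pi')$, so
$$\mathbb E[a_{y_t}\mid x_t,y_t]=\Phi_t(L_t)-\Phi_t(L_{t-1}).$$
Lemma 2 and part 3 of Lemma 3 give
$$\ell(q_t,y_t)+a_{y_t}\le\sum_y\int_0^1\Big[\frac{\varphi_\Pi+\varphi_{\Pi'}}2-\frac{(\varphi_\Pi-\varphi_{\Pi'})^2}{16}\Big](x_t,y,\tau)\,d\tau-m .$$
The right side does not involve $y_t$, and $x_t\sim\mu$. Hence
$$\mathbb E\big[\ell(q_t,y_t)+\Phi_t(L_t)-\Phi_t(L_{t-1})\big]\le D-\frac G{16}. \tag{7}$$
This expectation is well defined even for unbounded losses. Indeed, $\ell(q_t,y_t)+a_{y_t}\le K$, and the perturbation changes each maximum in (1) by at most the integrable quantity $\sum_{\Pi}\log(1/\tau)$.

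Now delete each point of $\Pi$ independently with probability $1/t$. The remaining process has intensity $(t-1)\nu$, and the score of $\hat f_\Pi$ drops by $w+m$ in expectation. Therefore
$$\Phi_t(L_{t-1})-\Phi_{t-1}(L_{t-1})\le w .$$
Add this to (7). Lemma 4 with $\lambda=1/72$ gives $w\le G/32+81\log N/t$, so
$$\mathbb E\big[\ell(q_t,y_t)+\Phi_t(L_t)-\Phi_{t-1}(L_{t-1})\big]\le2w-\frac G{16}\le\frac{162\log N}{t}. \tag{8}$$
Sum over $t$ and use $\Phi_T(L_T)\ge\max_fL_T(f)$. ∎

In probability assignment it is customary to show the forecast to the environment. This requires only more oracle calls.

**Corollary 5.** *For the logarithmic loss, there is an oracle-efficient learner with strictly positive forecasts and $R_T\le162(1+\log T)\log N+2$, even if $y_t$ may depend on $q_t$.*

*Proof.* Let $\bar q$ be the average of $K^2T^4$ independent forecasts of Algorithm 1 for round $t$. Let $q^\circ$ be their mean given the past and $x_t$, so that $\mathbb E\|\bar q-q^\circ\|_2\le1/(KT^2)$. Predict with $(\bar q+\frac1{KT})/(1+\frac1T)$. The loss is at most
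$$-\log q^\circ(y_t)+KT\|\bar q-q^\circ\|_2+\frac1T .$$
By Jensen's inequality, the first term is at most the expected loss of one further independent forecast that is never revealed. Theorem 1 applies to these hidden forecasts. ∎

## 3 Abstention and other games with two outcomes

Consider a game with outcomes $\{0,1\}$ and nonnegative losses, in which the learner may have more actions than the experts. For $\eta>0$, let $C$ be the convex hull of the points $(e^{-\eta\ell(b,0)},e^{-\eta\ell(b,1)})$ over the experts' possible actions $b$. We assume that $C$ is compact and contains a point with positive coordinates. The game is *$\eta$-mixable* if, for each $u\in C$, the learner has a randomized action with expected loss at most $-\frac1\eta\log u_y$ for both $y$.

Every such game is dominated by a loss of type (B). For smooth proper losses this is the curvature criterion of van Erven et al. (2012). Appendix A gives a proof without smoothness.

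**Lemma 6.** *There is a curve $u:[0,1]\to C$ such that every point of $C$ is coordinatewise at most some $u(p)$. Up to additive constants, the functions $s_1(p)=\log u_1(p)$ and $s_0(1-p)=\log u_0(p)$ are of type (B).*

Replace each expert action by a value of $p$ that dominates it, and let the oracle act on the resulting experts. An action whose point is undominated in $C$ keeps its loss, up to scaling and additive constants. Run Algorithm 1 and play the action corresponding to $u(q_t(1))$. Theorem 1 then gives the following.

**Theorem 7.** *Every $\eta$-mixable game with two outcomes admits regret at most $162(1+\log T)\log N/\eta$ with six oracle calls per round.*

For abstention at cost $c\in(0,\frac12)$, the construction is explicit. Let $\kappa_y$ be the indicator of $[c,1-c]$, and let $\eta=\log\frac{1-c}c\ge2(1-2c)$. A binary expert then has $\eta$ times its binary loss, and the oracle is a weighted classification oracle.

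Given a forecast $q$, put $l_y=-s_y(q(y))/\eta$ and assume by symmetry that $l_0\le l_1$. Abstain with probability $(l_0/c)\wedge1$, and predict $0$ otherwise. The quantity $(1-c)l_0+cl_1$ is minimized at $q(1)=c$, where it equals $c$. It follows that the expected loss is at most $l_y$ for both outcomes. Thus the game is $\eta$-mixable, and
$$R_T\le\frac{81\,(1+\log T)\log N}{1-2c}.$$

## 4 Lower bounds and a characterization

We use the following result.

**Lemma 8 (Wu, 2026).** *Fix $\beta\in(0,1)$. A learner predicts the coordinates of an unknown $h^*\in H\subseteq\{0,1\}^n$ in order, seeing each one after its prediction. It accesses $H$ through an oracle that returns a maximizer of any real linear objective. For every randomized learner making polynomially many calls, there is an instance with $|H|=N=2^{\lfloor n^\beta\rfloor}$ on which it makes $\Omega_\beta(\sqrt{n\log N})$ mistakes in expectation.*

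Mixtures of experts attain regret $\log N$, so other forecasts are not needed for a fast rate. With an oracle they are needed.

**Theorem 9.** *Fix $\beta\in(0,1)$, and consider the logarithmic loss without contexts, with $K=2T$ and $N=2^{\lfloor T^\beta\rfloor}$. Every oracle-efficient learner whose forecasts are mixtures of the experts has regret $\Omega_\beta(\sqrt{T\log N})$ on some instance.*

*Proof.* Let $n=T$ and $\mathcal Y=\{1,\dots,n\}\times\{0,1\}$. To each $h\in H$ associate the expert $f_h(i,b)=\mathbb 1\{h_i=b\}/n$. Every oracle objective is affine in $h$, once infinite costs are replaced by sufficiently large finite ones. It can therefore be optimized by the oracle of Lemma 8.

Present the outcomes $y_i=(i,h^*_i)$, and predict $h_i^*$ by a maximizer of $q_i(i,\cdot)$. Any mixture satisfies $q_i(i,0)+q_i(i,1)=1/n$. Its regret against $f_{h^*}$ is thus nonnegative in every round and at least $\log2$ at each mistake. Lemma 8 completes the proof. ∎

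On these instances mixtures pay $\Omega(T^{(1+\beta)/2})$, while Algorithm 1 pays $O(T^\beta\log T)$. Treating $i$ as a context in the same argument shows that Theorem 1 fails for adversarial contexts, even with $K=2$.

We now turn to general additional actions. A *finite game* has a finite outcome set, a finite set $A$ of learner's actions, a subset $B\subseteq A$ available to the experts, and losses in $[0,1]$. An action is *Bayes* for an outcome distribution $p$ if it minimizes the expected loss over $A$.

Call the game *nondegenerate* if every $b\in B$ is the only Bayes action for some distribution $p_b$. A *tie* is a distribution for which two distinct actions of $B$ are Bayes.

Experts now map contexts to $B$, and the oracle minimizes $\sum_ic_i(f(x_i))$ for arbitrary cost vectors $c_i$. As in Neu and Zhivotovskiy (2020), regret here is the largest expected regret against a fixed expert.

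**Theorem 10.** *Fix a nondegenerate finite game, with i.i.d. contexts that can be sampled.*

1. *If there is no tie, some oracle-efficient learner has regret $O(\log N\log T)$ for all $N,T\ge2$.*
2. *If there is a tie, fix $\beta\in(0,1)$, $T=2n^2$ and $N=2^{\lfloor n^\beta\rfloor}$. Then every oracle-efficient learner has regret $\Omega_\beta(T^{1/4}\sqrt{\log N})$ on some instance.*

*The constants depend on the game.*

The proof is in Appendix A. Part 1 is a reduction to the logarithmic loss. In part 2, a tie lets the environment wait for any context it wants, without conceding anything to the learner.

For an example, add to the abstention game a third, *void* outcome on which all actions have loss zero. Exponential weights still has regret $O(\log N/(1-2c))$, since it can ignore void rounds. But the point mass on the void outcome is a tie, so every oracle-efficient learner has polynomial regret. Hence Theorem 7 does not extend to three outcomes.

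## 5 Extensions

The proofs for this section are in Appendix A.

### 5.1 Arbitrary outcome spaces

The role of $K$ is only to bound a density ratio. Let $\mathcal Y$ be any measurable space. Suppose that the experts have densities at most $K$ with respect to a reference distribution that the learner can sample.

**Theorem 11.** *For the logarithmic loss in this setting, there is a learner with $R_T\le289(1+\log T)\log N$. Its forecast can be evaluated at any point, up to normalization, with $O(1)$ oracle calls. It can be sampled exactly with $O(K)$ calls in expectation.*

### 5.2 Infinite sets of experts

Return to finite $\mathcal Y$, and allow any class for which the oracle's optima are attained and can be selected measurably. Let $N_\varepsilon$ be the smallest size of a set of $[0,1]$-valued functions $u$ with $\mathbb E_{x\sim\mu}\sum_yu(x,y)\le1+\varepsilon$, such that every expert is pointwise at most one of them.

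**Theorem 12.** *For the logarithmic loss, Algorithm 1 satisfies*
$$R_T\le\sum_{t=1}^T\inf_{\varepsilon>0}\Big(3\varepsilon+\frac{324\log N_\varepsilon}t\Big).$$

When $\log N_\varepsilon=O(d\log(1/\varepsilon))$, this is $O(d\log^2T)$. The algorithm never constructs the functions $u$.

### 5.3 An unknown context distribution

Call the environment *oblivious* if $y_t=Y_t(x_t)$ for arbitrary functions $Y_t$ chosen before the game.

**Theorem 13.** *In cases (L) and (B), regret $868(1+\log T)\log N$ is attainable against oblivious environments without access to $\mu$, using $2K+2$ oracle calls per round.*

## 6 Concluding remarks and directions of future research

Our results give a computational answer to the question about additional actions. Under the logarithmic loss, forecasts outside the convex hull reduce oracle-efficient regret from polynomial to logarithmic in $T$. In a nondegenerate finite game, additional actions give oracle-efficient fast rates exactly when they eliminate all ties between the experts' actions. This includes ties that are statistically harmless.

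Three questions are left open. We do not determine whether the factor $\log T$ in Theorem 1 is necessary. We do not remove the sampler against adaptive environments, since their outcomes may depend on the past contexts that Theorem 13 reuses. Finally, our proof needs caps that vary between examples, and it would be interesting to know the best regret attainable by maximum likelihood without them.

## Appendix A. Omitted proofs

### Proof of Lemma 3

Drop the index $y$. The case $a=a'$ is trivial. Parts 1 and 3 are symmetric, and part 2 will be proved with $|\Delta|$ in place of $\Delta$. We may therefore assume that $\delta=a-a'\in(0,\infty]$.

For $b\ge0$, let $R(b)$ be the Lebesgue measure of $\{\tau:s(\tau)<a-b\}$. We claim that
$$R(b+b')\le e^{-b'}R(b)\qquad\text{for all }b'\ge0. \tag{9}$$
Since $\kappa\le1$, we have $s(v)-s(u)\le\log(v/u)$ for $u\le v$. If $s(\tau)<a-b-b'$, then $\log\tau\le s(\tau)<-b'$. Hence $\tau e^{b'}<1$ and $s(\tau e^{b'})<a-b$, which proves (9).

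We have $\Delta=(a-s)_+\wedge\delta$, so
$$M_k:=\int\Delta^k=\int_0^\delta kb^{k-1}R(b)\,db .$$
By (9), $\int_b^\delta R\le R(b)$. For $k\ge1$, Fubini's theorem then gives
$$\frac{M_{k+1}}{k+1}=\int_0^\delta kb^{k-1}\Big(\int_b^\delta R\Big)db\le M_k .$$
The case $k=1$ is part 1. Iterating gives $M_k\le k!\,M_2/2$ for $k\ge2$, and hence
$$\sum_{k\ge2}\frac{\lambda^kM_k}{k!}\le\frac{\lambda^2M_2}{2(1-\lambda)}\le\lambda^2M_2 .$$
This proves part 2.

For part 3, note that $F(a)-F(a-b)=\int_0^bR$. When $\delta$ is finite, (9) and the monotonicity of $R$ give
$$\frac{F(a)+F(a')}2-F\Big(\frac{a+a'}2\Big)=\frac12\Big(\int_0^{\delta/2}R-\int_{\delta/2}^\delta R\Big)\ge\frac{1-e^{-\delta/2}}4\,M_1\ge\frac{\delta\wedge2}{16}\,M_1\ge\frac{M_2}{16}.$$
When $\delta=\infty$, the left side equals $M_1/2\ge M_2/4$. ∎

### Proof of Lemma 6

For $p\in(0,1)$, let $u(p)$ be the unique maximizer of $(1-p)\log u_0+p\log u_1$ over $C$. First-order optimality gives
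$$(1-p)\frac{v_0}{u_0(p)}+p\,\frac{v_1}{u_1(p)}\le1\qquad\text{for all }v\in C. \tag{10}$$
For $p<p'$, put $\alpha=u_1(p')/u_1(p)$ and $\omega=u_0(p')/u_0(p)$. Optimality at $p$ and at $p'$ gives
$$(1-p)\log\omega+p\log\alpha\le0\le(1-p')\log\omega+p'\log\alpha,$$
so $\omega\le1\le\alpha$.

Suppose that $\alpha>1$. Applying (10) at $p$ and at $p'$ gives
$$p(\alpha-1)\le(1-p)(1-\omega),\qquad(1-p')\frac{1-\omega}\omega\le p'\,\frac{\alpha-1}\alpha .$$
Multiplying these yields $(1-p)\omega\ge p\alpha(1-p')/p'$. Together with $(1-p)\omega+p\alpha\le1$, this shows that $\alpha\le p'/p$. The symmetric bound holds for $1/\omega$.

Thus $0\le s_y(r')-s_y(r)\le\log(r'/r)$ for $r<r'$. Each $s_y$ is therefore locally Lipschitz, with $\kappa_y(r):=rs_y'(r)\in[0,1]$ almost everywhere. The function $r\mapsto(1-p)s_0(1-r)+ps_1(r)$ is maximal at $r=p$, so $\kappa_1(p)=\kappa_0(1-p)$ almost everywhere. Extend $u$ to the endpoints by monotone limits.

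Finally, fix $v\in C$. By (10), the closed sets $\{p:v_0\le u_0(p)\}$ and $\{p:v_1\le u_1(p)\}$ cover $[0,1]$. Taking limits in (10) shows that they contain $0$ and $1$, respectively. Since $[0,1]$ is connected, they intersect. ∎

### Proof of Theorem 10

*Part 1.* Let $k=|B|$. For distinct $b,b'\in B$ and any outcome distribution, the average expected loss of $b$ and $b'$ strictly exceeds the Bayes loss. By compactness and the minimax theorem, there is $\gamma\in(0,\frac12]$ such that, for each pair, some randomized action improves on the average loss of the pair by $\gamma$ on every outcome.

Given a distribution $\pi$ on $B$, draw two independent actions from $\pi$. Play their common value if they agree, and the improving action otherwise. The expected loss on outcome $y$ is at most
$$\langle\pi,\ell_y\rangle-\gamma(1-\|\pi\|^2), \tag{11}$$
where $\ell_y=(\ell(b,y))_{b\in B}$ and norms are Euclidean.

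Set $\theta=1/(2k^{3/2})$ and $\epsilon=\theta\gamma\le1/(4k)$. For $v\in\mathbb R^B$, let $\Lambda(v)=\log\sum_ze^{\epsilon v_z}$ and $P_v(z)=e^{\epsilon v_z-\Lambda(v)}$. Run the learner of Corollary 5 on the alphabet $B$, representing the action $b$ by $P_{e_b}$, where $e_b$ is a standard basis vector. Its oracle calls are cost-sensitive calls for the original class.

Each forecast equals $P_v$ for a unique $v$ whose coordinates sum to one. We use the projection device of Cutkosky and Orabona (2018). Let $\pi$ be the projection of $v$ onto the simplex, and let $d=\|v-\pi\|$. Put $u=(v-\pi)/d$, or $u=0$ if $d=0$. Play according to $\pi$ as above.

After observing $y$, let $\bar\ell$ be $\ell_y$ minus its coordinate mean, so that $\|\bar\ell\|\le\sqrt k/2$. Give the auxiliary learner an outcome drawn from
$$r=\tfrac1k\mathbf 1-\theta\big(\bar\ell+\sqrt k\,u\big).$$
This is a distribution by the choice of $\theta$. For every $b\in B$,
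$$\mathbb E_{z\sim r}\log\frac{P_{e_b}(z)}{P_v(z)}=\epsilon\theta\big\langle\bar\ell+\sqrt k\,u,\ v-e_b\big\rangle+\Lambda(v)-\Lambda(e_b). \tag{12}$$

The projection satisfies $\langle u,\pi-e_b\rangle\ge0$. The first term on the right of (12) is therefore at least $\epsilon\theta\langle\ell_y,\pi-e_b\rangle+\epsilon d/(4k)$.

The function $\Lambda$ is convex, its gradient is $\epsilon^2$-Lipschitz, and $\nabla\Lambda(0)$ is orthogonal to $v-\pi$. Also, $\Lambda(e_b)$ does not depend on $b$. Consequently,
$$\Lambda(v)\ge\Lambda(\pi)-\epsilon^2d,\qquad\Lambda(e_b)=\sum_z\pi_z\Lambda(e_z)\le\Lambda(\pi)+\frac{\epsilon^2}2(1-\|\pi\|^2).$$
It follows that (12) is at least
$$\epsilon\theta\big[\langle\ell_y,\pi-e_b\rangle-\gamma(1-\|\pi\|^2)\big].$$
By (11) and Corollary 5, the expected regret against every fixed expert is at most $\frac{4k^3}{\gamma}\big(162(1+\log T)\log N+2\big)$.

*Part 2.* Let $b_0,b_1\in B$ be distinct Bayes actions for $p$. By nondegeneracy, there is $\delta>0$ such that, for $j\in\{0,1\}$, every action other than $b_j$ has excess expected loss at least $\delta$ under $p_{b_j}$.

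Given an instance of Lemma 8, let $\mu$ be uniform on $\{1,\dots,n\}$, and let the expert $h$ play $b_{h_x}$ at context $x$. Every oracle objective is then affine in $h$.

The environment keeps a pointer $i$, initially $1$. If $x_t=i$, it draws $y_t$ from $p_{b_{h_i^*}}$ and increases $i$ by one. Otherwise it draws $y_t$ from $p$. The expert $h^*$ plays a Bayes action in every round, so every round contributes nonnegative expected regret.

A learner for Lemma 8 can simulate this game, because it needs $h_i^*$ only after the action of the round with $x_t=i$ has been chosen. In that round it predicts $1$ if and only if the action is $b_1$. Each mistake contributes at least $\delta$ to the expected regret.

If the simulation ends before the pointer passes $n$, the learner guesses the remaining coordinates. This has probability $\Pr[\mathrm{Bin}(2n^2,1/n)<n]\le e^{-n/4}$, and adds at most $ne^{-n/4}\le2$ expected mistakes. By Lemma 8, the regret is $\Omega_\beta(\delta\sqrt{n\log N})$ on some instance. Finally, $\sqrt n=(T/2)^{1/4}$. ∎

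### Proof of Theorem 11

Let $\rho$ be $K$ times the reference distribution, so that the experts have $\rho$-densities at most one. Replace the counting measure by $\rho$ in the definition of $\nu$. Then $\nu(\psi_f)=1$, and Lemma 4 holds with the same proof.

Put $g=e^{a_\Pi(x_t,\cdot)}$ and $g'=e^{a_{\Pi'}(x_t,\cdot)}$. Forecast the density proportional to $h=(\sqrt g+\sqrt{g'})^2/4$. Since $h\ge\sqrt{gg'}$,
$$\ell(q_t,y)+a_y\le\log\rho(h)\le\rho(h)-1 .$$
The function $h$ is the average of $(g+g')/2$ and $\sqrt{gg'}$. Part 3 of Lemma 3 therefore gives (7) with $G/32$ in place of $G/16$. Lemma 4 with $\lambda=1/136$ gives
$$w\le\frac G{64}+\frac{289\log N}{2t}, \tag{13}$$
and the regret bound follows as in (8).

Finally, $h\le1$ and $\rho(h)\ge(\rho(g)+\rho(g'))/4\ge\frac12$. Drawing $y$ from the reference distribution and accepting it with probability $h(y)$ thus takes at most $2K$ trials in expectation. ∎

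### Proof of Theorem 12

Only (5) changes. For a function $u$ in the definition of $N_\varepsilon$, let $\psi_u(x,y,\tau)=(\log(u(x,y)/\tau))_+$. Then $\nu(\psi_u)\le1+\varepsilon$. Let $\hat u$ be such a function dominating $\hat f_\Pi$, so that $\psi\le\psi_{\hat u}$. Summing the exponential inequality over the $N_\varepsilon$ functions gives
$$w\le\varepsilon+\lambda\,\mathbb E\|\psi_{\hat u}-\psi'\|^2+\frac{\log N_\varepsilon}{\lambda t}.$$
Part 1 of Lemma 3 gives $\|\psi_{\hat u}-\psi\|^2\le2\varepsilon$. By (6), the expectation above is at most $4\varepsilon+4G+16w$. Taking $\lambda=1/144$ yields $2w-G/16\le3\varepsilon+324\log N_\varepsilon/t$, which we use in (8). ∎

### Proof of Theorem 13

Run separate copies of the algorithm on odd and even rounds. The total regret is at most the sum of their regrets.

Fix one copy and index its rounds by $t$. By its round $t$, it has seen contexts $x'_1,\dots,x'_{t-1}$ of the other copy. These are independent of its own data because the environment is oblivious. In place of $\mu$, the copy uses the empirical distribution of $J=(x'_1,\dots,x'_{t-1},x_t)$.

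Its perturbation is then a union of independent Poisson processes, one for each entry of $J$. Let $\Phi_J(L)$ be the expected perturbed maximum minus $|J|m$. Let $\bar\Phi_n(L)$ be its average over lists of $n$ i.i.d. contexts.

Given $L_{t-1}$ and the multiset $J$, the context $x_t$ is uniform on $J$. Hence (7) holds with $\Phi_J$ in place of $\Phi_t$, where $D$, $G$ and $w$ refer to the empirical distribution. Removing the centered perturbation at $x_t$ can only decrease $\Phi_J(L_t)$, by Jensen's inequality. The result averages over the $x'_j$ to $\bar\Phi_{t-1}(L_t)$.

Deleting the perturbations of $2\wedge t$ uniformly chosen entries and evaluating at the original leader gives
$$\bar\Phi_t(L_{t-1})-\bar\Phi_{(t-2)_+}(L_{t-1})\le2\,\mathbb E[w\mid L_{t-1}].$$
Combining these bounds with $D\le w$ and (13),
$$\mathbb E\big[\ell(q_t,y_t)+\bar\Phi_{t-1}(L_t)-\bar\Phi_{(t-2)_+}(L_{t-1})\big]\le\mathbb E\Big[3w-\frac G{16}\Big]\le\frac{434\log N}t .$$
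The potentials telescope as in Theorem 1. Adding the bounds for the two copies completes the proof. ∎
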